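\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Downlink Massive Random Access with Overhead Exponentially Small in the Message Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In downlink massive random access (DMRA), one broadcast codeword carries independent uniform messages to $k$ randomly chosen users out of $n$, none of whom knows who the others are. Liao and Zhang have bounded the overhead of this task by $1+\log_2 e\approx 2.44$ bits. We show that for $r$-bit messages, deterministic codes attain an overhead below $(r+2)/(2^r-1)$ bits, for all $n$ and $k$. We then prove a converse that matches both terms of the numerator: if $k\ge2$ and $n-k$ grows faster than $r2^r$, the minimum overhead over all uniquely decodable codes is $(r+2+o(1))2^{-r}$ as $r\to\infty$. For arbitrary alphabets the overhead is below $1.476$ bits. For one-bit messages it is below $4/e\approx1.4715$ bits, which is its limit when $k$ and $n-k$ both grow.
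\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a base station serving $n$ users, of which a random set of $k$ are active. It holds a $q$-ary message for each active user, and broadcasts a single binary codeword from which each of them must extract its own message. Were the active set known to everyone, about $k\log_2q$ bits would do. In downlink massive random access (DMRA) a user knows only its own status, and the expected number of bits spent beyond $k\log_2q$ is called the overhead.

How small can the overhead be? Song, Attiah and Yu \cite{song} showed by random coding that it stays bounded as $n$ grows. Liao and Zhang \cite{remark} obtained the bound $1+\log_2e$ with a deterministic code, in which the base station sends the index of the first row of a greedy covering array that agrees with all $k$ messages. In a sequel \cite{sequel} they removed the overhead altogether by Reed--Solomon codes, when the messages lie in a field with at least $n$ elements. This needs messages of $\log_2n$ bits. For a fixed message length and a large population, their guarantee remains $1+\log_2e$.

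An example suggests that much more is possible. Let $k=2$, and view one-byte messages as elements of $\F_{256}$. Give user $i$ a label $(a_i,b_i)\in\F_{256}^2$. The base station sends $(v_1,v_2)$, and user $i$ outputs $a_iv_1+b_iv_2$. With suitable labels, the two equations that the base station must solve are inconsistent with probability at most $1/256$, however large $n$ is. In that event it turns to a second set of labels, and so on. Each set of labels defines a block of rows of a covering array. With the codeword lengths in Table~\ref{tab:example}, the expected length is below $16.04$ bits for a payload of $16$ bits. The bound of \cite{remark} is $18.44$ bits.

\begin{table}[htbp]
\centering
\caption{A DMRA code for $k=2$, $q=256$ and any $n$}
\label{tab:example}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Block} & \textbf{Number of rows} & \textbf{Codeword length} & \textbf{Probability at most}\\ \hline
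1 & 65279 & 16 & $1$\\ \hline
1 & 257 & 17 & $257/65536$\\ \hline
2 & 65535 & 25 & $2^{-8}$\\ \hline
$t\ge3$ & 65535 & $17+8(t-1)$ & $2^{-8(t-1)}$\\ \hline
\end{tabular}
\end{table}

In this paper we show that, for $q=2^r$, this scheme has overhead below $(r+2)/(2^r-1)$ for all $n$ and $k$. Our principal result is that no code, linear or not, does appreciably better. If $r\to\infty$, $k\ge2$ and $(n-k)/(r2^r)\to\infty$, then the minimum overhead is
\begin{equation}\label{eq:headline}
\frac{r+2+o(1)}{2^r}.
\end{equation}
In the same regime, with $q$ any prime power and $r=\log_2q$, the minimum entropy of the transmitted index exceeds the payload by $(\log_2q+\log_2e+o(1))/q$. Roughly speaking, among many columns the frequently used rows cannot avoid colliding, and the cheapest arrangement gathers the collisions into rare events, as a linear code does.

To cover short messages and general alphabets as well, we replace $1+\log_2e$ by $1.476$ for every $q$, and by $4/e$ for powers of two. The latter constant cannot be lowered for $q=2$.

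Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:numerical} evaluates the bounds, and Section~\ref{sec:conclusion} lists what is left open.

\section{Related Works}\label{sec:related}

We draw on two lines of research, and indicate here which ingredients come from each.

\subsection{Massive Access}

The DMRA model is due to \cite{song}, following work on scheduling \cite{kang} and acknowledgments \cite{kalor}. The term $\log_2e$ in \cite{song,remark,sequel} comes from the entropy of a geometric index, and the remaining bit from integer codeword lengths. Most of that bit can be saved by the classical Golomb code \cite{golomb,gvv}, which is all that our bounds $1.476$ and $4/e$ require. Reducing the term $\log_2e$ calls for an index that is far from geometric.

Conveying values without their keys by solving a random linear system is a standard idea in retrieval data structures \cite{dp,porat}, and it has been applied to acknowledgments in \cite{kalor}. Our construction uses the same idea.

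\subsection{Covering Arrays}

The row-by-row greedy construction used in \cite{remark} goes back to \cite{aetg}. Stacking linear codes to form a covering array is also well known, under the name of covering perfect hash families \cite{smc,cls,dm}. That literature minimizes the total number of rows, whereas we assign lengths to the rows and minimize their mean.

The closest converses are those of Das and M\'esz\'aros \cite{dm}, who bound the number of $k$-sets of columns that an array with exactly $q^k$ rows covers completely, and of Alon, Sivashankar and Zhu \cite{asz}, who extend the binary case to $(1+o(1))2^k$ rows. A converse for DMRA must also account for partly covered sets of columns, and for any number of rows with unequal lengths. We share with these works the reduction of $k$ by conditioning on columns. We also use a count of pairs in the style of the Johnson bound, with inverse-degree weights as in the Caro--Wei bound.

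\section{Problem Formulation}\label{sec:model}

We use the model of \cite{remark,sequel}, with $1\le k\le n$ and $q\ge2$. Logarithms are to base $2$, except for $\ln$.

The \textbf{activity vector} $\underline S\in\{0,1\}^n$ is uniform among the vectors of weight $k$. The \textbf{messages} $\underline W=(W_i:S_i=1)$ are independent and uniform over an alphabet $\mathcal Q$ of size $q$. A value of $(\underline S,\underline W)$ is called a pattern.

\textbf{Encoding:} The base station computes an index $I=g(\underline S,\underline W)\in\{1,\dots,M\}$ and sends the word $c(I)$ of a uniquely decodable binary code. The length of $c(m)$ is $\ell(m)$, and $P(m)=\Pr\{I=m\}$.

\textbf{Decoding:} An active user $i$ outputs $f_i(c(I))\in\mathcal Q$, which must always equal $W_i$.

We identify the index $m$ with the row $(f_1(c(m)),\dots,f_n(c(m)))$. A row covers a pattern if it agrees with the messages at all active positions. Thus the rows of any DMRA code cover all patterns; that is, they form a covering array. Our constructions send the first covering row, while our converses allow any encoder. A row covers one pattern per active set, so $P(m)\le q^{-k}$.

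The performance measure is $\bar\ell=\E[\ell(I)]$, and the overhead is $\bar\ell-k\log q$. We write $\bar\ell_0$ for the expected length of a Huffman code for $q^k$ equiprobable symbols. This is the benchmark used in \cite{sequel}, and it equals $k\log q$ when $q$ is a power of two.

\section{Main Results}\label{sec:main}

We first give the construction, then the matching converse, and finally the bound that holds for every alphabet.

\subsection{Achievability}

\begin{theorem}\label{thm:ach}
Let $k\le n$. If $q=2^r$ for an integer $r\ge1$, there is a deterministic DMRA code with
\begin{equation}\label{eq:ach}
\bar\ell<kr+\frac{r+2}{2^r-1}.
\end{equation}
If $q$ is any prime power, there is a deterministic DMRA code with
\begin{equation}\label{eq:ach2}
\bar\ell<\bar\ell_0+\frac{\lceil\log q\rceil+3}{q-1},\qquad
H(I)\le k\log q+\frac{\log q+\log e}{q-1}.
\end{equation}
\end{theorem}

\begin{proof}
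Take $\mathcal Q=\F_q$ and $K=q^k$. A matrix $G\in\F_q^{n\times k}$ defines a block of $K$ rows $Gv$, indexed by $v\in\F_q^k$. We add blocks one at a time, each time choosing a matrix that covers the most uncovered patterns, until none is left. The zero row is omitted from every block but the first. If $T$ denotes the number of the first block that covers $(\underline S,\underline W)$, then
\begin{equation}\label{eq:tail}
\Pr\{T>t\}\le q^{-t},\qquad t=0,1,\dots
\end{equation}
We deduce the theorem from (\ref{eq:tail}) first, and verify (\ref{eq:tail}) afterwards.

By (\ref{eq:tail}), $\E[T-1]\le1/(q-1)$. The geometric law maximizes entropy under this constraint, so
\[
H(I)\le\log K+H(T)\le\log K+\frac{\log q}{q-1}+\log\frac{q}{q-1},
\]
which gives the entropy bound in (\ref{eq:ach2}).

Let $L_0=\lfloor\log K\rfloor$ and $L_1=\lceil\log K\rceil$. Give the first block the lengths of the Huffman code for $K$ equiprobable symbols, all of which lie in $\{L_0,L_1\}$. Then add one bit to $D=(K-1)/(q-1)$ of these lengths. This lowers the Kraft sum by at least $D2^{-L_1-1}$. Give each row of block $t\ge2$ the length $L_1+1+(t-1)\lceil\log q\rceil$. These rows add at most
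\[
(K-1)2^{-L_1-1}\sum_{t\ge2}q^{1-t}=D2^{-L_1-1}
\]
to the Kraft sum, so a prefix code with these lengths exists. Since $P(m)\le1/K$ and $\ell(m)\ge L_0$,
\begin{align*}
\bar\ell-L_0&\le(\bar\ell_0-L_0)+\frac DK+(L_1-L_0+1)\Pr\{T>1\}+\lceil\log q\rceil\,\E[T-1]\\
&<(\bar\ell_0-L_0)+\frac{\lceil\log q\rceil+2+L_1-L_0}{q-1}.
\end{align*}
This proves (\ref{eq:ach2}). It also proves (\ref{eq:ach}), where $L_0=L_1=\bar\ell_0=kr$.

It remains to verify (\ref{eq:tail}). Fix a pattern with message vector $w\in\F_q^k$. Let $G$ be uniform, and let $A$ be its $k\times k$ submatrix on the active users. The block covers the pattern exactly when $Av=w$ is solvable, which is always so for $w=0$. For $w\ne0$, multiplying by a fixed invertible matrix preserves the law of $A$, so we may take $w=(0,\dots,0,1)^{\mathsf T}$. The system is then solvable unless the last row of $A$ lies in the span of the other $k-1$ rows, an event of probability at most $1/q$. By averaging, the best block misses at most a fraction $1/q$ of any given set of patterns. This gives (\ref{eq:tail}), and shows that the construction terminates.
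\end{proof}

\subsection{Converse}

\begin{theorem}\label{thm:conv}
There are absolute constants $c_0,q_0$ with the following property. Let $2\le k\le n$, $q\ge q_0$, $r=\log q$, and
\[
\varepsilon=c_0\left(\frac{(\log r)^2}{r}+\frac{rq}{n-k+2}\right).
\]
Every DMRA code satisfies
\begin{equation}\label{eq:convH}
\bar\ell\ge H(I)\ge kr+\frac{r+\log e-\varepsilon}{q}.
\end{equation}
If $q$ is a power of two, every DMRA code satisfies
\begin{equation}\label{eq:convL}
\bar\ell\ge kr+\frac{r+2-\varepsilon}{q}.
\end{equation}
\end{theorem}

Theorems~\ref{thm:ach} and~\ref{thm:conv} together yield (\ref{eq:headline}) and its counterpart for entropy.

\begin{proof}
Throughout, $q$ is large and the constants in $O(\cdot)$ are absolute. Discard the rows with $P(m)=0$, and put $\eta=r^{-4}$. We prove both bounds at once, choosing a set $\mathcal X$, a multiplier $\kappa$ and excess lengths $x_m\in\mathcal X$ as follows:
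\begin{itemize}
\item for (\ref{eq:convH}), $\mathcal X=\mathbb R$, $\kappa=\log e$ and $x_m=-\log P(m)-kr$;
\item for (\ref{eq:convL}), $\mathcal X=\mathbb Z$, $\kappa=2-\eta$ and $x_m=\ell(m)-kr$.
\end{itemize}
In both cases $r\in\mathcal X$ and $1.4<\kappa<2$. Also $q^{-k}\sum_m2^{-x_m}\le1$, by the Kraft--McMillan inequality in the second case. It therefore suffices to show that
\begin{equation}\label{eq:J}
J:=\E[x_I]+\kappa\Big(q^{-k}\sum_m2^{-x_m}-1\Big)
\ge\frac1q\left(r+\kappa-O\Big(\frac{(\log r)^2}{r}+\frac{rq}{n-k+2}\Big)\right).
\end{equation}
We prove (\ref{eq:J}) for every covering array, every valid encoder, and arbitrary numbers $x_m\in\mathcal X$.

\emph{Step 1: Reduction to two active users.}
Order the active users at random, and condition on the first $k-2$ of them and on their messages. Keep the rows that agree with these messages, and delete those $k-2$ columns. What remains is an array and an encoder for two active users out of $n-k+2$. Each row is kept with probability $q^{-(k-2)}$, so $J$ is the average of the values of $J$ for these smaller instances. Hence we may assume $k=2$. We may also assume $qJ\le2r$, since otherwise (\ref{eq:J}) holds.

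\emph{Step 2: Lines and their costs.}
For users $i\ne j$, let $R_{ij}$ be the set of rows that the encoder uses when $i$ and $j$ are active. It contains exactly one row for each pair of symbols in columns $i,j$. The \emph{line} $B=(i,u)$ is the set of rows having symbol $u$ in column $i$. There are $nq$ lines, counted by their labels.

For a given line $B=(i,u)$, let $j$ be uniform among the users other than $i$, and put $p_m=\Pr_j\{m\in R_{ij}\}$. With $\gamma(x)=x-\kappa+\kappa2^{-x}$, define
\begin{equation}\label{eq:cost}
C_B=\sum_{m\in B}\big[p_m(x_m-\kappa)+\kappa2^{-x_m}\big]
=\sum_{m\in B}\big[p_m\gamma(x_m)+(1-p_m)\kappa2^{-x_m}\big].
\end{equation}
Since $|B\cap R_{ij}|=q$ and each row lies on $n$ lines, the average of $C_B$ over all lines is $qJ$.

The function $\gamma$ is convex, with $\gamma(0)=0$. In the real case, $\gamma'(0)=0$ and $\gamma''(0)=\ln2$. In the integer case, $\gamma(1)=\eta/2$ and $\gamma(-1)=1-\eta$. So in both cases $\gamma\ge0$ on $\mathcal X$, and $\gamma(x)\ge\eta^2/4$ for $x\in\mathcal X$ with $|x|>\eta$. In particular, every term of (\ref{eq:cost}) is nonnegative. Call $B$ \emph{regular} if $C_B\le r^3$. By Markov's inequality, all but a fraction $2r^{-2}$ of the lines are regular.

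Call a row \emph{central} if $|x_m|\le\eta$, \emph{long} if $x_m\ge4$, and \emph{stray} otherwise. Let $\mathcal A$ be the set of central rows. For a line $B=(i,u)$, let $y_j$ be the number of long rows in $B\cap R_{ij}$, and put
\[
d_j=|(B\cap\mathcal A)\setminus R_{ij}|,\qquad \alpha_B=\E_j[y_j^2]/q .
\]
From (\ref{eq:cost}), $\E_jd_j\le C_B$ and $\E_jy_j\le C_B$. Every line has $|B\cap\mathcal A|\le q+\E_jd_j$, and averaging over the lines gives
\begin{equation}\label{eq:core}
|\mathcal A|\le q^2+2rq.
\end{equation}

Now let $B$ be regular. As $y_j\le q$, we have $\alpha_B\le r^3$. Each stray row contributes at least $\eta^2/4$ to (\ref{eq:cost}), so $B$ has $O(r^{11})$ stray rows. Counting $B\cap R_{ij}$ thus gives $q=|B\cap\mathcal A|-d_j+y_j+O(r^{11})$ for each $j$. Averaging over $j$ and then substituting back, we find
\begin{equation}\label{eq:regular}
|B\cap\mathcal A|=q+O(r^{11}),\qquad d_j=y_j+O(r^{11}),\qquad \E_j[d_j^2]=q\alpha_B+O(r^{22}).
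\end{equation}

\emph{Step 3: Two inequalities, and the conclusion.}
Put $b=\lceil3\log r\rceil$, $\zeta=r^{-2}+2q/n$ and $\beta_B=\alpha_B+\zeta$. In Steps 4 and 5 we show that
\begin{gather}
\frac1{nq}\sum_{B\text{ regular}}\frac1{\beta_B}\le1+O(r^{-2}),\label{eq:global}\\
C_B\ge r\alpha_B+\kappa-2b|\alpha_B-1|-O(1/r)\quad\text{for every regular }B.\label{eq:local}
\end{gather}
Granting these, the identity $\beta=2-1/\beta+(\beta-1)^2/\beta$ turns (\ref{eq:local}) into
\[
C_B\ge2r+\kappa-\frac r{\beta_B}+\left[\frac{r(\beta_B-1)^2}{\beta_B}-2b|\beta_B-1|\right]-O(r\zeta).
\]
If $\beta_B\ge2$, the bracket is nonnegative, because $r\ge4b$. If $\beta_B\le2$, it is at least $\min_u(ru^2/2-2bu)=-2b^2/r$. Summing over the regular lines and using (\ref{eq:global}),
\[
qJ\ge(1-2r^{-2})(2r+\kappa)-r\big(1+O(r^{-2})\big)-O(b^2/r+r\zeta)
=r+\kappa-O(b^2/r+rq/n).
\]
This is (\ref{eq:J}) for $k=2$.

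\emph{Step 4: Proof of (\ref{eq:global}).}
In this step all sums over lines range over the regular ones. Let $N(B,B')$ be the number of ordered pairs of distinct rows in $B\cap B'\cap\mathcal A$. Fix $B=(i,u)$. The lines of a column $j\ne i$ split $B\cap\mathcal A$ into parts, each containing at most one row of $R_{ij}$. A part with $d$ rows outside $R_{ij}$ has at most $d(d+1)$ ordered pairs, so column $j$ contributes at most $d_j(d_j+1)$ to $\sum_{B'}N(B,B')$. Column $i$ contributes $N(B,B)\le2q^2$. By (\ref{eq:regular}),
\[
\sum_{B'}N(B,B')\le2q^2+n\big(q\alpha_B+O(r^{22})\big)\le nq\beta_B .
\]

For distinct $m,m'\in\mathcal A$, let $Z_{mm'}$ be the sum of $1/\beta_B$ over the regular lines containing both. Put $\Sigma=\sum_B1/\beta_B$. On the one hand, by (\ref{eq:regular}),
\[
\sum_{m\ne m'}Z_{mm'}=\sum_B\frac{N(B,B)}{\beta_B}\ge q^2\big(1-O(r^{-2})\big)\Sigma .
\]
On the other hand, $N$ is symmetric and $2/(\beta\beta')\le\beta^{-2}+\beta'^{-2}$, so
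\[
\sum_{m\ne m'}Z_{mm'}^2=\sum_{B,B'}\frac{N(B,B')}{\beta_B\beta_{B'}}
\le\sum_B\frac1{\beta_B^2}\sum_{B'}N(B,B')\le nq\Sigma .
\]
The Cauchy--Schwarz inequality gives $q^4(1-O(r^{-2}))\Sigma^2\le|\mathcal A|^2nq\Sigma$. With (\ref{eq:core}), this is (\ref{eq:global}).

\emph{Step 5: Proof of (\ref{eq:local}).}
Fix a regular line $B$ and write $\alpha=\alpha_B$. By (\ref{eq:regular}) and $\eta\alpha\le1/r$, the central rows contribute to $C_B$ at least
\begin{equation}\label{eq:central}
\kappa2^{-\eta}\E_jd_j\ge\kappa2^{-\eta}\frac{\E_j[d_j^2]}{|B\cap\mathcal A|}\ge\kappa\alpha-O(1/r).
\end{equation}

For the long rows, define for $z\ge0$
\[
\varphi(z)=\min\{x-\kappa+\kappa z2^{-x}:x\in\mathcal X,\ x\ge4\}.
\]
If $x$ attains this minimum, comparison with $x+1$ shows that $\kappa z2^{-x}\le2\le x-\kappa$. Using the same $x$ at $\rho z$ gives $\varphi(\rho z)\le\frac{1+\rho}2\varphi(z)$ for $\rho\ge1$. Apply this $\nu$ times with ratio $\rho^{1/\nu}$, and let $\nu\to\infty$, to get
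\begin{equation}\label{eq:sqrt}
\varphi(\rho z)\le\sqrt\rho\,\varphi(z),\qquad\rho\ge1.
\end{equation}

Suppose $\alpha>0$. The weights $y_j^2/(q\alpha)$ have mean one, so we can use them to share the terms $\kappa2^{-x_m}$ among the values of $j$. The long rows therefore contribute to $C_B$ at least
\begin{align*}
\E_j\sum_{\substack{m\in B\cap R_{ij}\\ m\text{ long}}}\Big[x_m-\kappa+\kappa2^{-x_m}\frac{y_j^2}{q\alpha}\Big]
&\ge\E_j\Big[y_j\,\varphi\Big(\frac{y_j^2}{q\alpha}\Big)\Big]\\
&\ge\E_j\Big[\frac{y_j^2}{q}\Big]\varphi\Big(\frac q\alpha\Big)=\alpha\,\varphi\Big(\frac q\alpha\Big),
\end{align*}
where (\ref{eq:sqrt}) was used with $\rho=q^2/y_j^2$ whenever $y_j>0$. Add (\ref{eq:central}), and substitute $x=r+t$ in the definition of $\varphi$. This gives
\begin{equation}\label{eq:F}
C_B\ge r\alpha+F(\alpha)-O(1/r),\qquad F(\alpha):=\inf_{t\in\mathcal X}(\alpha t+\kappa2^{-t}).
\end{equation}
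Since $F(0)=0$, (\ref{eq:F}) holds for $\alpha=0$ as well.

The function $F$ is concave. For an integer $s\ge0$ we have $2^st+\kappa2^{-t}=2^s(\gamma(t+s)+\kappa-s)$, and so $F(2^s)=2^s(\kappa-s)$. In particular $F(1)=\kappa$. The chord of $F$ over $[0,1]$ has slope $\kappa\le2b$, and the chord over $[1,2^b]$ has slope $\kappa-b2^b/(2^b-1)\ge-2b$. Hence $F(\alpha)\ge\kappa-2b|\alpha-1|$ on $[0,2^b]$. As $\alpha\le r^3\le2^b$, (\ref{eq:local}) follows.
\end{proof}

\subsection{A Constant for All Alphabets}

Theorem~\ref{thm:ach} is weak for $q=2$ and requires $q$ to be a prime power. The following complement covers the remaining cases.

\begin{theorem}\label{thm:const}
For all $k\le n$ and $q\ge2$, there is a deterministic DMRA code with $\bar\ell<k\log q+1.476$. If $q$ is a power of two, there is one with $\bar\ell<k\log q+4/e$. For $q=2$, every DMRA code has $\bar\ell\ge k+4/e-o(1)$ as $\min\{k,n-k\}\to\infty$.
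\end{theorem}

\begin{proof}
\emph{Upper bounds.}
Put $K=q^k$ and $\theta=1-1/K$. A uniform row covers each pattern with probability $1/K$, so the row-by-row greedy array of \cite{remark} has $\Pr\{I>m\}\le\theta^m$. We encode $I$ with Golomb-type lengths \cite{golomb,gvv}.

Choose the integer $L$ with $x:=2^L/K\in[\ln2,2\ln2)$. Let $b$ be the least positive integer with $y:=\theta^b\le1/(1+\theta)$. Then $b\le2^L$, because $\theta^{2^L}\le e^{-x}\le1/2$. Also $y>\theta/(1+\theta)$, and so $y(1-y)\ge\theta/(1+\theta)^2$. Give length $L$ to the first $2^L-b$ rows, and lengths $L+1,L+2,\dots$ to the successive groups of $b$ rows after them. The Kraft sum is at most one, and
\[
\bar\ell-L\le\sum_{j\ge0}\theta^{2^L-b+jb}=\frac{\theta^{xK}}{y(1-y)}
\le4e^{-x-x/(2K)}\Big(1+\frac1{4K(K-1)}\Big)<4e^{-x}.
\]
So the overhead is below $\psi(x)=\log x+4e^{-x}$. If $q$ is a power of two, then $x=1$ and $\psi(x)=4/e$. In general, $\psi'(x)$ has the sign of $1-4xe^{-x}\ln2$. Hence $\psi$ has a single interior local maximum on $[\ln2,2\ln2]$, at $x\approx0.814$, with value $1.4754\ldots$ At both endpoints its value is $1.4712\ldots$

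\emph{Lower bound.}
Let $q=2$ and $d=\min\{k,n-k\}\to\infty$. We use the following estimate, proved below, which is uniform over $N$ and over all sets of $N$ rows:
\begin{equation}\label{eq:miss}
\Pr\{(\underline S,\underline W)\text{ is covered by none of the }N\text{ rows}\}\ge\exp(-N2^{-k})-o(1).
\end{equation}
Let $2^k\lambda_l$ be the number of codewords of length at most $l$, and put $a_l=2^{k-l+1}/e$. The Kraft--McMillan inequality reads $\sum_{l\ge0}a_l\lambda_l\le4/e$. For $l<k$ we have $a_l>1$, so $\Pr\{\ell(I)>l\}\ge1-\lambda_l\ge1-a_l\lambda_l$. For $l\ge k$, (\ref{eq:miss}) and a tangent to the exponential give
\[
\Pr\{\ell(I)>l\}\ge a_l(1-\ln a_l)-a_l\lambda_l-o(1).
\]
Summing over $0\le l<k+\nu$, for a fixed integer $\nu$, yields
\[
\bar\ell\ge k+\frac4e\sum_{j=0}^{\nu-1}2^{-j-1}\big(2+(j-1)\ln2\big)-\frac4e-o(1).
\]
The sum tends to $2$ as $\nu\to\infty$, which proves the lower bound.

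We now prove (\ref{eq:miss}). Put $h=\lfloor d^{1/3}\rfloor$. Condition on the first $k-h$ active users, in random order, and on their messages. Let $\lambda2^h$ be the number of the $N$ rows that agree with them, so that $\E\lambda=N2^{-k}$. By Jensen's inequality it suffices to bound the conditional probability below by $e^{-\lambda}-o(1)$, and for this we may assume $\lambda\le h$.

At a cost of $h^2/d=o(1)$ in probability, draw the last $h$ users with replacement from the remaining ones, each draw with an independent uniform bit. Let $A_i$ be the set of surviving rows that agree with the $i$th draw, and let $V_t=A_1\cap\dots\cap A_t$. The sets $A_i$ are i.i.d., and each has the same law as its complement. We must bound $\Pr\{V_h=\emptyset\}$.

Put $\tau=\lceil\log h\rceil$, $t=h-\tau$ and $\rho=(1-h^{-1/2})/2$. Call a set $Y$ of surviving rows bad if $\Pr\{Y\subseteq A_1\}<\rho^{|Y|}$. By a union bound of the dependent random choice type (compare \cite{hmst}), $V_t$ has a bad subset with probability at most
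\[
\sum_{Y\ne\emptyset}\rho^{t|Y|}\le\exp\big(2h^2(1-h^{-1/2})^t\big)-1=o(1).
\]
If $V$ has no bad subset and $z\in[0,1]$, then, with $0^0=1$, the symmetry of $A_1$ gives
\[
\E\,z^{|V\cap A_1|}=\sum_{Y\subseteq V}z^{|V|-|Y|}(1-z)^{|Y|}\Pr\{Y\cap A_1=\emptyset\}
\ge\big(1-(1-\rho)(1-z)\big)^{|V|}.
\]
Having no bad subset is inherited by subsets. So we can apply this inequality to the draws $h,h-1,\dots,t+1$ in turn, starting from $z=0$. With Jensen's inequality and $\E|V_t|=\lambda2^\tau$, we obtain
\[
\Pr\{V_h=\emptyset\}\ge\E\big(1-(1-\rho)^\tau\big)^{|V_t|}-o(1)\ge\big(1-(1-\rho)^\tau\big)^{\lambda2^\tau}-o(1).
\]
Since $(1-\rho)^\tau=(1+o(1))2^{-\tau}$, the right side is $e^{-\lambda}-o(1)$ uniformly in $\lambda$.
\end{proof}

\subsection{Remarks}

\subsubsection{The Conditions in the Converse}
Some restrictions on $k$ and $n-k$ are needed for (\ref{eq:headline}). For $q=2^r$ the overhead is zero when $k=1$, by repetition, and when $k=n-1$, by a parity check. It is also zero when $n\le q$ \cite{sequel}. Hence the threshold $q\log q$ for $n-k$ is within a factor of order $\log q$ of the best possible. For the first-order statement that the overhead is $(1+o(1))r2^{-r}$, Theorem~\ref{thm:conv} needs only $k\ge2$ and $(n-k)/q\to\infty$.

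\subsubsection{Storage and Complexity}
By (\ref{eq:tail}), the code of Theorem~\ref{thm:ach} has at most $k\log_qn+k+1$ blocks. A user stores $k$ field elements per block, and recovers its message from the index by one inner product. The encoder solves on average at most $q/(q-1)$ linear systems of size $k\times k$. No table of $q^k$ rows is needed. The offline greedy choice of the matrices is still an exhaustive search.

\subsubsection{Bundling Messages}
The scheme of \cite{sequel} removes the overhead by bundling about $\log n$ bits per user. By Theorem~\ref{thm:ach}, an overhead of at most $\delta$ is reached with $\log(1/\delta)+\log\log(1/\delta)+O(1)$ bits per user as $\delta\to0$, whatever the values of $n$ and $k$.

\section{Numerical Illustration}\label{sec:numerical}

Table~\ref{tab:values} evaluates the guarantees that hold for all $n$ and $k$, rounded upwards. The last row uses Theorem~\ref{thm:const} for $r=1$ and Theorem~\ref{thm:ach} otherwise. Already for two-bit messages, the overhead including the cost of integer lengths is below $\log e\approx1.443$. We do not tabulate Theorem~\ref{thm:conv}, whose constants we have not estimated.

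\begin{table}[htbp]
\centering
\caption{Upper bounds on the overhead, in bits, for $r$-bit messages}
\label{tab:values}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$r$ & 1 & 2 & 3 & 4 & 8 & 16\\ \hline
Bound of \cite{remark,sequel} & 2.443 & 2.443 & 2.443 & 2.443 & 2.443 & 2.443\\ \hline
This paper & 1.472 & 1.334 & 0.715 & 0.400 & 0.040 & 0.0003\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The overhead of DMRA with $r$-bit messages is below $(r+2)/(2^r-1)$ for every population size. As $r\to\infty$, this is optimal up to $o(2^{-r})$, provided that $k\ge2$ and $n-k$ grows faster than $r2^r$. The best constant valid for all parameters is $4/e$ for alphabets of size a power of two, and lies between $4/e$ and $1.476$ for general alphabets.

We do not know whether the entropy overhead tends to zero, uniformly in $n$ and $k$, as $q\to\infty$ through all integers. The limiting overhead for a fixed alphabet such as $q=4$ is also undetermined. On the practical side, it would be useful to find the matrices of Theorem~\ref{thm:ach} in deterministic polynomial time.

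\end{document}
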